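\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathsf{T}}

\title{Sharp Boundary Rates of Mirror Descent\\ for Nonconvex Quadratic Programs}
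\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Toh~\cite{dingtoh} bound the distance from the mirror descent iterates to a boundary limit in terms of a Kurdyka--\L{}ojasiewicz (KL) exponent. We determine how far this bound can be improved for quadratic objectives on polytopes. The stepsizes are nonsummable with supremum below \(2/L\), where \(L\) is a relative smoothness constant, and \(\tau_k\) denotes one plus their partial sum. For the kernel \(h''(t)=t^{-p}\) with \(1\leq p<2\), no KL exponent valid for all quadratic programs gives an error bound better than \(\tau_k^{-(2-p)/(2p)}\). We prove that the exact worst-case asymptotic order is its square, \(\tau_k^{-(2-p)/p}\). One bilinear program attains this order for every such stepsize sequence, from a suitable initial point. For the Shannon and Fermi--Dirac entropies, the lower bound holds on every instance: either the limit is strictly complementary and the error is exponentially small in \(\tau_k\), or the error is \(\Theta(\tau_k^{-1})\) and the objective gap is \(\Theta(\tau_k^{-2})\) or \(\Theta(\tau_k^{-3})\). The same classification holds for the replicator iteration with a symmetric, entrywise positive matrix, where it replaces the classical \(O(k^{-1/2})\) bound.
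\end{abstract}

\section{Introduction}

We study the quadratic program
\begin{equation}\label{eq:problem}
 \min_{x\in X}\ f(x):=\tfrac12\ip{Qx}{x}+\ip{q}{x},
 \qquad X:=\{x\in\overline C:Ax=b\},
\end{equation}
where \(Q\) is symmetric, possibly indefinite or singular, and \(C=\prod_{i=1}^nI_i\) is a product of open intervals. Throughout, \(X\) is compact, \(X^\circ:=X\cap C\) is nonempty, and \(\ker A\neq\{0\}\). The polytope may be degenerate, and its KKT points need not be isolated. The Gromov--Wasserstein problem~\cite{pcs}, one of the motivating applications in~\cite{dingtoh}, has this form. We use the three families of kernels treated there.

\begin{definition}[Kernel of order \(p\)]\label{def:kernel}
Let \(\phi(x)=\sum_ih_i(x_i)\), where each \(h_i\) is one of the following, extended continuously to \(\overline{I_i}\):
\begin{enumerate}[label=(\roman*)]
 \item a power kernel, with \(I_i=(0,\infty)\) and \(h_i''(t)=t^{-p_i}\) for some \(p_i\in[1,2)\), where \(p_i=1\) is the Shannon entropy;
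 \item the Fermi--Dirac entropy, with \(I_i=(0,1)\) and \(h_i''(t)=1/(t(1-t))\), for which we set \(p_i:=1\).
\end{enumerate}
The \emph{order} of \(\phi\) is \(p:=\max_ip_i\).
\end{definition}

Given \(x_0\in X^\circ\), mirror descent takes \(x_{k+1}\) to be the minimizer of \(\phi(x)+\ip{\alpha_k\nabla f(x_k)-\nabla\phi(x_k)}{x}\) over \(X\). This point lies in \(X^\circ\)~\cite[Lemma~2]{bbt} and satisfies
\begin{equation}\label{eq:md}
 \nabla\phi(x_{k+1})=\nabla\phi(x_k)-\alpha_kr_k,
 \qquad r_k\in\nabla f(x_k)+\range(A^\tr).
\end{equation}

\begin{definition}[Admissible stepsizes]
Let \(L\geq0\) satisfy \(\ip{Qd}{d}\leq L\ip{\nabla^2\phi(x)d}{d}\) for all \(x\in X^\circ\) and \(d\in\ker A\). The stepsizes are \emph{admissible} if \(0<\alpha_k\leq\bar\alpha<\infty\), \(\bar\alpha L<2\), and \(\sum_k\alpha_k=\infty\). We write \(\tau_k:=1+\sum_{j<k}\alpha_j\).
\end{definition}

Every relative smoothness constant is a valid \(L\), so the stepsizes allowed in~\cite{dingtoh}, which satisfy \(\bar\alpha L<1\), are admissible. Ding and Toh prove that \(x_k\) converges to a KKT point \(x_\star\), for a general class of definable objectives. Related convergence theorems were obtained independently in~\cite{chenso,chenfanso}. If the reparameterized objective of~\cite{dingtoh} has KL exponent \(\theta\in(1/2,1)\), their rate is
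\begin{equation}\label{eq:dt-rate}
 \norm{x_k-x_\star}=O(\rho_k),\qquad \rho_k:=\tau_k^{-(1-\theta)/(2\theta-1)}.
\end{equation}
For coordinates that tend to the boundary they obtain \(O(\rho_k^2)\) or better. The bottleneck in \eqref{eq:dt-rate} is therefore the coordinates with interior limits.

\subsection{Obstacles to exact rates}

\noindent\textbf{Known rates for quadratic objectives.}
For the replicator iteration on the simplex, Lyubich, Maistrovskii, and Ol'khovskii~\cite{lmo} proved that the error is \(O(k^{-1/2})\), and that convergence is linear exactly under strict complementarity; see also~\cite{bomze}. Losert and Akin~\cite{losertakin} proved convergence using the relative entropy to the limit. Tseng, Bomze, and Schachinger~\cite{tbs} studied interior methods that scale the gradient by \(x_i^p\). In our notation, their exponents for \(1\leq p<2\) are \(2/p\) for the objective and \((2-p)/(2p)\) for the iterates. Objective rates for Hessian barrier methods appear in~\cite{hba}. Azizian et al.~\cite{aimm} obtain local rates for Bregman methods under a second-order sufficiency condition, which isolates the solution. We know of no bound on the iterates, valid for all instances of \eqref{eq:problem}, with exponent better than \((2-p)/(2p)\).

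\medskip
\noindent\textbf{The KL exponent cannot be lowered.}
Take \(f(x)=x_1^2\) on \(\{x\geq0:x_1+x_2=2\}\), with \(p_1=p_2=p\). Near \(x_1=0\), the squared norm of the gradient in the Hessian metric has order \(x_1^{2+p}=f(x)^{(2+p)/2}\). A KL exponent valid for all quadratic programs must thus satisfy \(\theta\geq(2+p)/4\). For this value, \eqref{eq:dt-rate} again gives \(\rho_k=\tau_k^{-(2-p)/(2p)}\).

\medskip
\noindent\textbf{Drift along flat directions.}
The face containing \(x_\star\) may have directions along which \(f\) is constant. The iterates feel no restoring force in these directions. They move there because an indefinite \(Q\) couples these directions to the small coordinates. For the entropy, the small coordinates can have size \(1/\tau_k\), which is not summable against \(\alpha_k\). A sharp estimate must therefore detect cancellation among their contributions.

This leads to the following question.
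\begin{quote}\itshape
For quadratic programs, what is the true order of \(\norm{x_k-x_\star}\) when the limit may lie on the boundary?
\end{quote}

\paragraph{Contributions.}
All results concern problem \eqref{eq:problem}, and those on mirror descent assume admissible stepsizes. They are asymptotic, with constants that may depend on the sequence.
\begin{enumerate}
\item \textbf{A lower bound and a matching upper bound.}
For each \(p\in[1,2)\) and every stepsize sequence, one fixed bilinear program with the power kernel has a trajectory with error of order \(\tau_k^{-(2-p)/p}\). With a kernel of order \(p\), no trajectory of any quadratic program is slower (Theorem~\ref{thm:sharp}). The worst-case rate given by \eqref{eq:dt-rate} can thus be squared, and it cannot be improved further.

\item \textbf{A lower bound on every instance.}
For \(p=1\) there are exactly three regimes (Theorem~\ref{thm:three}). Whenever the limit is not strictly complementary, the error has order exactly \(1/\tau_k\), and the objective gap has order exactly \(\tau_k^{-2}\) or \(\tau_k^{-3}\).

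\item \textbf{The replicator iteration.}
The same classification holds, with \(\tau_k\) replaced by \(k\), for the replicator iteration with a symmetric, entrywise positive matrix (Corollary~\ref{cor:replicator}).
\end{enumerate}

The proof uses conformal circuits, which Ding and Toh used to bound \(r_k\). We decompose both the step and the error into circuits. We then construct a norm in which the drift along flat directions, up to a small correction, is a convex function of time for as long as it exceeds the claimed rate.

\paragraph{Notation.}
We write \(y_k\lesssim z_k\) if \(y_k\leq Kz_k\) for all large \(k\), with \(K>0\) independent of \(k\), and \(y_k\asymp z_k\) if also \(z_k\lesssim y_k\). We set \(t_+:=\max\{t,0\}\) and
\[
 a:=\frac{2-p}{p},\qquad \eps_k:=\tau_k^{-a},\qquad \mu_i:=\frac1{h_i''}.
\]
The distance from \(t\in I_i\) to the boundary of \(I_i\) is \(\delta_i(t)\). On bounded subsets of \(I_i\), the function \(\mu_i\) is Lipschitz and comparable to \(\delta_i^{p_i}\). Since the stepsizes are bounded, \(\tau_{k+1}\asymp\tau_k\) and \(\sum_{j\geq k}\alpha_j\tau_j^{-1-s}\asymp\tau_k^{-s}\) for \(s>0\).

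Section~\ref{sec:prelim} isolates the properties of the iteration that we use. Section~\ref{sec:reduction} reduces the error to its flat component. Section~\ref{sec:main} states the main theorems and proves the general estimates. Section~\ref{sec:applications} constructs the extremal examples and treats the replicator iteration, and Section~\ref{sec:conclusion} concludes. Two auxiliary proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The following definition covers both mirror descent and the replicator iteration.

\begin{definition}[Scaled descent sequence]\label{def:scaled}
Let \(x_k\in X^\circ\), \(r_k\in\nabla f(x_k)+\range(A^\tr)\), \(0<\alpha_k\leq\bar\alpha\), and \(\sum_k\alpha_k=\infty\). Put
\[
 e_k:=x_k-x_{k+1},\qquad \sigma_k:=\Bigl(\sum_i\mu_i(x_{k,i})r_{k,i}^2\Bigr)^{1/2}.
\]
We call \((x_k)\) a \emph{scaled descent sequence} if, for some \(M\geq1\):
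\begin{enumerate}[label=(S\arabic*)]
 \item \(e_{k,i}=\alpha_k\mu_i(\xi_{k,i})r_{k,i}\) for some \(\xi_{k,i}\) in the closed segment between \(x_{k,i}\) and \(x_{k+1,i}\);
 \item \(M^{-1}\leq\mu_i(\xi)/\mu_i(x_{k,i})\leq M\) for every \(\xi\) in that segment;
 \item \(f(x_k)-f(x_{k+1})\geq M^{-1}\alpha_k\sigma_k^2\);
 \item for all large \(k\), \(\alpha_k\ip{Qd}{d}\leq(2-M^{-1})\ip{\nabla^2\phi(x_k)d}{d}\) for every \(d\in\ker A\).
\end{enumerate}
\end{definition}

Conditions (S1) and (S2) give
\begin{equation}\label{eq:basic}
 \ip{\nabla f(x_k)}{e_k}=\ip{r_k}{e_k}\asymp\alpha_k\sigma_k^2,
 \qquad \norm{e_k}\lesssim\alpha_k\sigma_k.
\end{equation}

A \emph{circuit} is a unit vector in \(\ker A\) whose support is inclusion-minimal among nonzero vectors of \(\ker A\). The set \(\cC\) of circuits is finite. Put
\[
 \chi:=n^{-1/2}\min\{\abs{c_i}:c\in\cC,\ c_i\neq0\}\in(0,1].
\]

\begin{lemma}[Conformal decomposition \cite{rockafellar,mullerreg}]\label{lem:conformal}
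Every \(v\in\ker A\) has a representation \(v=\sum_{c\in\cC}t_cc\) with \(t_c\geq0\), with at most \(n\) positive weights, and with \(c_iv_i>0\) whenever \(t_c>0\) and \(i\in\supp(c)\).
\end{lemma}

For each \(k\), fix such a representation \(e_k=\sum_ct_{k,c}c\), and call \(c\) \emph{active} at step \(k\) if \(t_{k,c}>0\). Under (S1), the vectors \(e_k\) and \(r_k\) have the same sign pattern. Hence
\begin{equation}\label{eq:active}
 \ip{c}{\nabla f(x_k)}=\ip{c}{r_k}=\sum_i\abs{c_i}\abs{r_{k,i}}>0
 \qquad\text{for every active }c.
\end{equation}
Every \(i\) with \(r_{k,i}\neq0\) lies in the support of an active circuit, so \(\sup_k\norm{r_k}<\infty\). This is the circuit argument of~\cite{dingtoh}. The verification of (S2) below also follows that paper.

\begin{proposition}\label{prop:md}
Mirror descent with admissible stepsizes generates a scaled descent sequence.
\end{proposition}

\begin{proof}
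The mean value theorem and \eqref{eq:md} give (S1). Let \(\kappa\) be a common Lipschitz constant of the \(\mu_i\) on the coordinate ranges of \(X\). Then \(\abs{(\log\mu_i)'}\leq\kappa h_i''\). For \(\xi\) as in (S2), integration gives
\[
 \abs{\log\mu_i(\xi)-\log\mu_i(x_{k,i})}\leq\kappa\abs{h_i'(\xi)-h_i'(x_{k,i})}\leq\kappa\bar\alpha\abs{r_{k,i}},
\]
which is bounded. This proves (S2). Integrating the inequality that defines \(L\) along the segment from \(x_{k+1}\) to \(x_k\) gives \(\ip{Qe_k}{e_k}\leq L\alpha_k\ip{r_k}{e_k}\). Therefore
\[
 f(x_k)-f(x_{k+1})=\ip{r_k}{e_k}-\tfrac12\ip{Qe_k}{e_k}\geq(1-\bar\alpha L/2)\ip{r_k}{e_k},
\]
and (S3) follows from (S1) and (S2). Condition (S4) follows from \(\bar\alpha L<2\).
\end{proof}

Call a positive sequence \((v_k)\) \emph{slow} if \(v_k\asymp\tilde v_k\) for a positive sequence with \(\tilde v_{k+1}/\tilde v_k=1+o(\alpha_k)\). Every power of \(\tau_k\) is slow. The next lemma is proved in Appendix~\ref{app:scalar}.

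\begin{lemma}[Scalar recursions]\label{lem:scalar}
Let \(z_k\to0\) be a real sequence.
\begin{enumerate}[label=(\roman*)]
 \item Suppose \(z_k\geq0\) for large \(k\) and \(z_k-z_{k+1}\gtrsim\alpha_kz_k^{1+s}\). If \(s>0\), then \(z_k\lesssim\tau_k^{-1/s}\). If \(s=0\), then \(z_k\lesssim\exp(-\eta\tau_k)\) for some \(\eta>0\).
 \item Suppose \(z_{k+1}=(1-\lambda\alpha_k)z_k+O(\alpha_kv_k)\), where \(\lambda\neq0\), \(\limsup_k\lambda\alpha_k<2\), and \((v_k)\) is slow. Then \(\abs{z_k}\lesssim v_k\).
 \item Suppose \(\abs{z_{k+1}-z_k}\lesssim\alpha_k(z_k^2+\tau_k^{-2s})\) with \(s>1\). Then either \(\abs{z_k}\gtrsim\tau_k^{-1}\) or \(\abs{z_k}\lesssim\tau_k^{1-2s}\).
\end{enumerate}
\end{lemma}

\section{Reduction to the Flat Directions}\label{sec:reduction}

In this section \((x_k)\) is a scaled descent sequence and \(\Delta_k:=f(x_k)-\lim_jf(x_j)\).

We first recall the standard KL computation~\cite{attouchbolte}. Suppose \(\Delta_k^\theta\lesssim\sigma_k\) with \(\theta\in[1/2,1)\). By (S3) and the concavity of \(t^{1-\theta}\),
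\begin{equation}\label{eq:KL}
 \Delta_k-\Delta_{k+1}\gtrsim\alpha_k\Delta_k^{2\theta},
 \qquad
 \alpha_k\sigma_k\lesssim\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}.
\end{equation}
If \(\Delta_k=0\), then \(\sigma_k=0\) and both inequalities are trivial. With \(\theta=(2+p)/4\), this yields the following starting point. Its exponents are those of~\cite{lmo,tbs}, and we prove it in the present setting in Appendix~\ref{app:first}.

\begin{proposition}\label{prop:first}
Under (S1)--(S3), \(x_k\) converges to some \(x_\star\in X\). Set
\[
 w_k:=x_k-x_\star,\quad B:=\{i:x_{\star,i}\notin I_i\},\quad
 \beta_k:=\sum_{i\in B}\abs{w_{k,i}},\quad F:=\{d\in\ker A:d_B=0\}.
\]
Then \(\Delta_k\lesssim\tau_k^{-2/p}\), \(\beta_k+\norm{w_k}^2\lesssim\eps_k\), and \(g_\star:=\nabla f(x_\star)\) is orthogonal to \(F\).
\end{proposition}

Our aim is to remove the square on \(\norm{w_k}\). Fix conformal decompositions \(w_k=\sum_cs_{k,c}c\) of the errors. The next lemma shows that a circuit which carries both error and gradient forces a corresponding circuit to appear in the step.

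\begin{lemma}[Circuit transfer]\label{lem:transfer}
Let \(k\) be large, and let \(c'\in\cC\) satisfy \(s:=s_{k,c'}>0\) and \(g:=\abs{\ip{c'}{\nabla f(x_k)}}>0\). Then some active circuit \(c\) satisfies
\[
 \ip{c}{\nabla f(x_k)}\geq\chi g,\qquad t_{k,c}\gtrsim\alpha_ks^pg,
\]
with a constant independent of \(k\) and \(c'\).
\end{lemma}

\begin{proof}
Since \(\abs{\ip{c'}{r_k}}=g\), some \(i\in\supp(c')\) has \(\abs{r_{k,i}}\geq g/\sqrt n\). If \(i\in B\), conformality gives \(\delta_i(x_{k,i})=\abs{w_{k,i}}\geq s\abs{c'_i}\). If \(i\notin B\), then \(\mu_i(x_{k,i})\) is bounded away from zero. As \(s\) is bounded and \(p_i\leq p\), both cases give \(\mu_i(x_{k,i})\gtrsim s^p\). Thus \(\abs{e_{k,i}}\gtrsim\alpha_ks^pg\) by (S1) and (S2). Some active \(c\) has \(t_{k,c}\abs{c_i}\geq\abs{e_{k,i}}/n\). For this circuit, \eqref{eq:active} gives \(\ip{c}{\nabla f(x_k)}\geq\abs{c_i}\abs{r_{k,i}}\geq\chi g\).
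\end{proof}

Call a circuit \emph{neutral} if \(\ip{c}{g_\star}=0\). With empty sums and maxima equal to zero, define
\[
 \gamma_k:=\ip{g_\star}{w_k},\qquad
 T_k:=\sum_{c\text{ not neutral}}t_{k,c},\qquad
 S_k:=\max_{c\text{ not neutral}}s_{k,c}.
\]

\begin{lemma}\label{lem:gamma}
For large \(k\),
\begin{equation}\label{eq:gamma}
 0\leq\gamma_k\lesssim S_k,\qquad
 \gamma_k-\gamma_{k+1}\asymp T_k,\qquad
 \alpha_kS_k^p\lesssim T_k\lesssim\alpha_k\sigma_k^2.
\end{equation}
Moreover, \(\gamma_k\lesssim\tau_k^{-1-a}\). If \(p=1\), then \(\gamma_k\lesssim\exp(-\eta\tau_k)\) for some \(\eta>0\).
\end{lemma}

\begin{proof}
The set \(\cC\) is finite and \(\nabla f(x_k)\to g_\star\). By \eqref{eq:active}, for large \(k\) every active circuit is either neutral or has both \(\ip{c}{g_\star}\) and \(\ip{c}{\nabla f(x_k)}\) bounded below by a positive constant. This gives \(\gamma_k-\gamma_{k+1}=\ip{g_\star}{e_k}\asymp T_k\). With \eqref{eq:basic}, it also gives \(T_k\lesssim\alpha_k\sigma_k^2\). In particular, \(\gamma_k\) is eventually nonincreasing with limit zero. The bound \(\gamma_k\lesssim S_k\) follows from the decomposition of \(w_k\).

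If \(S_k>0\), apply Lemma~\ref{lem:transfer} to a circuit attaining \(S_k\). Here \(g\) is bounded away from zero, so the resulting active circuit is not neutral when \(k\) is large. Hence \(T_k\gtrsim\alpha_kS_k^p\).

It follows that \(\gamma_k-\gamma_{k+1}\gtrsim\alpha_k\gamma_k^p\). Lemma~\ref{lem:scalar}(i) completes the proof, because \(1/(p-1)>2/p=1+a\) for \(1<p<2\).
\end{proof}

We now turn to the motion along the limiting face. The form \(\ip{v}{d}_\star:=\sum_{i\notin B}h_i''(x_{\star,i})v_id_i\) is an inner product on \(F\), and we write \(\norm{v}_\star^2:=\ip{v}{v}_\star\). Define linear maps \(\Pi,R:\ker A\to F\) by
\[
 \ip{\Pi v}{d}_\star=\ip{v}{d}_\star,\qquad \ip{Rv}{d}_\star=\ip{Qv}{d}\qquad(d\in F).
\]
The restriction \(R|_F\) is self-adjoint. Its kernel \(Z\) is the space of \emph{flat directions}. Let \(P:F\to Z\) be the orthogonal projection for \(\ip{\cdot}{\cdot}_\star\), and set
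\[
 \zeta_k:=Rw_k,\qquad m_k:=P\zeta_k.
\]
The linear maps \(v\mapsto v-\Pi v\) and \(PR\) vanish on \(F\), so both are \(O(\norm{v_B})\) on \(\ker A\). Also, \(R\) is injective on the orthogonal complement of \(Z\) in \(F\). Consequently,
\begin{equation}\label{eq:static}
 \norm{m_k}\lesssim\beta_k,\qquad \norm{w_k-P\Pi w_k}\lesssim\beta_k+\norm{\zeta_k}.
\end{equation}
Since \(g_\star\) is orthogonal to \(F\), we also have \(\abs{\gamma_k}\lesssim\beta_k\) and
\begin{equation}\label{eq:zeta}
 \ip{\zeta_k}{d}_\star=\ip{\nabla f(x_k)}{d}=\ip{r_k}{d}\qquad(d\in F).
\end{equation}

\begin{proposition}[Flat reduction]\label{prop:flat}
The series \(u_k:=\sum_{j\geq k}\alpha_jm_j\in Z\) converges. If \((v_k)\) is slow and \(\beta_k+\norm{w_k}^2\lesssim v_k\), then
\[
 \norm{\zeta_k}\lesssim v_k,\qquad \norm{e_k}\lesssim\alpha_kv_k,\qquad \norm{w_k-u_k}\lesssim v_k.
\]
In particular, these bounds hold with \(v_k=\eps_k\).
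\end{proposition}

\begin{proof}
By (S1), (S2), and the boundedness of \(r_k\), we have \(\norm{(e_k)_B}\lesssim\alpha_k\beta_k\). Hence \(e_k=\Pi e_k+O(\alpha_k\beta_k)\). For \(i\notin B\), (S1) reads \(\alpha_kr_{k,i}=h_i''(\xi_{k,i})e_{k,i}\). Substituting this into \eqref{eq:zeta} gives
\[
 \alpha_k\zeta_k=\Pi e_k+O\bigl((\norm{w_k}+\norm{e_k})\norm{e_k}\bigr).
\]
The last term is \(o(\norm{e_k})\). Therefore
\begin{equation}\label{eq:step}
 \norm{e_k}\lesssim\alpha_k(\norm{\zeta_k}+\beta_k)\lesssim\alpha_k\norm{w_k},
 \qquad e_k=\alpha_k\zeta_k+O(\alpha_kv_k).
\end{equation}
Applying \(R\) yields \(\zeta_{k+1}=\zeta_k-\alpha_kR\zeta_k+O(\alpha_kv_k)\). By (S4), each eigenvalue \(\lambda\) of \(R|_F\) satisfies \(\limsup_k\lambda\alpha_k<2\). Lemma~\ref{lem:scalar}(ii) shows that the components of \(\zeta_k\) with \(\lambda\neq0\) are \(O(v_k)\). The remaining component is \(m_k=O(\beta_k)\). This proves the first bound, and \eqref{eq:step} gives the second.

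Define \(y_k\in F\) by \(\ip{y_k}{d}_\star=\sum_{i\notin B}(h_i'(x_{k,i})-h_i'(x_{\star,i}))d_i\) for \(d\in F\). Then \(y_k=\Pi w_k+O(\norm{w_k}^2)\). For \(i\notin B\), (S1) gives \(h_i'(x_{k,i})-h_i'(x_{k+1,i})=\alpha_kr_{k,i}+O(e_{k,i}^2)\). Moreover, \(\norm{e_k}^2\lesssim\Delta_k-\Delta_{k+1}\) by \eqref{eq:basic} and (S3). Hence
\[
 Py_k-Py_{k+1}=\alpha_km_k+O(\Delta_k-\Delta_{k+1}).
\]
Since \(y_k\to0\), the series defining \(u_k\) converges and \(Py_k=u_k+O(\Delta_k)\). Finally, \(\Delta_k=\gamma_k+\frac12\ip{Qw_k}{w_k}\lesssim v_k\). Thus \(P\Pi w_k=u_k+O(v_k)\), and \eqref{eq:static} gives the third bound.
\end{proof}

\section{Matching Lower and Upper Bounds}\label{sec:main}

\subsection{Main results}

\begin{theorem}[The sharp exponent]\label{thm:sharp}
Let \(1\leq p<2\).
\begin{enumerate}[label=(\roman*)]
 \item Consider the power kernel with \(p_i=p\) for all \(i\) and the program
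 \begin{equation}\label{eq:hard}
  \min\{x_1(x_3-1):x\in\R_+^4,\ x_1+x_2=2,\ x_3+x_4=2\}.
 \end{equation}
 For every admissible stepsize sequence there is \(x_0\in X^\circ\) from which mirror descent converges to \(x_\star=(0,2,1,1)\) with
 \[
  \abs{x_{k,3}-x_{\star,3}}\gtrsim\tau_k^{-(2-p)/p}.
 \]
 \item For every instance of \eqref{eq:problem} and every kernel of order \(p\), every scaled descent sequence converges and satisfies
 \[
  \norm{x_k-x_\star}\lesssim\tau_k^{-(2-p)/p}.
 \]
 In particular, this holds for mirror descent with admissible stepsizes.
\end{enumerate}
\end{theorem}

We call the limit \(x_\star\) \emph{strictly complementary} if \(\ip{g_\star}{x-x_\star}>0\) for every \(x\in X\) with \(x_B\neq(x_\star)_B\). Since \(g_\star\) is orthogonal to \(F\), this is the usual condition that \(-g_\star\) lies in the relative interior of the normal cone of \(X\) at \(x_\star\). It holds vacuously when \(x_\star\in X^\circ\).

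\begin{theorem}[Three regimes for the entropies]\label{thm:three}
Let \(p=1\), and run mirror descent on \eqref{eq:problem} with admissible stepsizes from any \(x_0\in X^\circ\). Exactly one of the following holds:
\begin{enumerate}[label=(\Roman*)]
 \item \(\norm{x_k-x_\star}\lesssim\exp(-\eta\tau_k)\) for some \(\eta>0\);
 \item \(\norm{x_k-x_\star}\asymp\tau_k^{-1}\), \ \(\norm{(x_k-x_\star)_B}\asymp\tau_k^{-1}\), \ and \(f(x_k)-f(x_\star)\asymp\tau_k^{-2}\);
 \item \(\norm{x_k-x_\star}\asymp\tau_k^{-1}\), \ \(\norm{(x_k-x_\star)_B}\asymp\tau_k^{-2}\), \ and \(f(x_k)-f(x_\star)\asymp\tau_k^{-3}\).
\end{enumerate}
Regime (I) holds if and only if \(x_\star\) is strictly complementary. Each regime occurs on some instance.
\end{theorem}

Since \(\tau_k\leq1+\bar\alpha k\), every entropic trajectory with admissible stepsizes whose limit is not strictly complementary has error \(\Omega(1/k)\) and objective gap \(\Omega(1/k^3)\). Theorem~\ref{thm:sharp}(i) and the examples for Theorem~\ref{thm:three} are established in Section~\ref{sec:applications}.

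\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}

By Proposition~\ref{prop:flat}, it suffices to show \(\norm{u_k}\lesssim\eps_k\), and we may assume \(Z\neq\{0\}\).

\subsubsection{A norm adapted to the circuits}

The velocity of \(u_k\) is \(-m_k\), and each active circuit changes this velocity. For a neutral circuit \(c\), we can predict the sign of the change only when \(\ip{Qc}{u_k}\) dominates the error in Proposition~\ref{prop:flat}. We therefore want a norm that is insensitive to the other neutral circuits. The construction below is in the spirit of the boundedness arguments for products of projections in~\cite{meshulam} and of the zero-separating surfaces in~\cite{craciun}.

\begin{lemma}\label{lem:norm}
Let \(Y\) be a finite subset of a Euclidean space \(Z\neq\{0\}\), and let \(\eta\in(0,1)\). There are \(\delta>0\) and a norm \(N\), with \(\norm{\cdot}\leq N\leq\sqrt2\norm{\cdot}\), that have the following property. For every \(u\neq0\) there exist a subgradient \(d\in\partial N(u)\) and a number \(\ell\geq\delta\norm u\) such that each \(y\in Y\) satisfies one of:
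\begin{enumerate}[label=(\alph*)]
 \item \(\ip{y}{d}=0\) and \(\abs{\ip{y}{u}}\leq\eta\ell\);
 \item \(\abs{\ip{y}{d}}\geq\delta\), \(\abs{\ip{y}{u}}\geq\ell\), and these two inner products have the same sign.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\mathcal E\) be the finite family consisting of \(Z\) and all intersections of the subspaces \(y^\perp\), \(y\in Y\). Write \(P_E\) for the orthogonal projection onto \(E\). Choose \(0<\lambda_0\leq\lambda_1\) such that every nonzero \(\norm{P_Ey}\), with \(E\in\mathcal E\) and \(y\in Y\), lies in \([\lambda_0,\lambda_1]\). Put \(\vartheta:=\eta\lambda_0/(4\lambda_1)<1/4\) and
\[
 N(u):=\max_{E\in\mathcal E}\ \bigl(1+\vartheta^{2\dim E}\bigr)^{1/2}\norm{P_Eu}.
\]
This is a norm with the stated bounds. Given \(u\neq0\), let \(E\) attain the maximum. Set \(j:=\dim E\geq1\), \(\bar u:=P_Eu\neq0\), and
\[
 d:=(1+\vartheta^{2j})^{1/2}\frac{\bar u}{\norm{\bar u}}\in\partial N(u),
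 \qquad \ell:=\tfrac14\lambda_0\vartheta^{j-1}\norm{\bar u}.
\]
From \(N(u)\geq\norm u\) we obtain \(\norm{u-\bar u}\leq\vartheta^j\norm{\bar u}\). Hence
\begin{equation}\label{eq:near}
 \abs{\ip{y}{u-\bar u}}\leq\lambda_1\vartheta^j\norm{\bar u}=\eta\ell\qquad(y\in Y).
\end{equation}
If \(P_Ey=0\), this gives (a).

Otherwise \(E':=E\cap y^\perp\in\mathcal E\) has dimension \(j-1\), and \(\norm{P_{E'}u}^2=\norm{\bar u}^2-\ip{y}{\bar u}^2/\norm{P_Ey}^2\). Comparing the terms for \(E'\) and \(E\) in the maximum gives
\[
 \frac{\ip{y}{\bar u}^2}{\norm{P_Ey}^2}
 \geq\frac{\vartheta^{2j-2}-\vartheta^{2j}}{1+\vartheta^{2j-2}}\norm{\bar u}^2
 \geq\tfrac14\vartheta^{2j-2}\norm{\bar u}^2.
\]
Thus \(\abs{\ip{y}{\bar u}}\geq2\ell\). Together with \eqref{eq:near}, this proves (b) for \(\delta:=\lambda_0\vartheta^{\dim Z}/8\). Finally, \(\ell\geq\delta\norm u\) because \(\norm{\bar u}\geq\norm u/\sqrt2\).
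\end{proof}

\subsubsection{A second-order inequality}

For \(c\in\cC\), put \(\hat c:=PRc\in Z\). Then \(\ip{\hat c}{u}_\star=\ip{Qc}{u}\) for \(u\in Z\), and
\begin{equation}\label{eq:m}
 m_k=\sum_cs_{k,c}\hat c,\qquad m_k-m_{k+1}=\sum_ct_{k,c}\hat c.
\end{equation}
Apply Lemma~\ref{lem:norm} in \((Z,\ip{\cdot}{\cdot}_\star)\) with \(Y=\{\hat c:c\in\cC\}\) and \(\eta=\chi/8\). For a constant \(K_0>0\) chosen below, define
\[
 V_k:=N(u_k)+K_0\sum_{j\geq k}\alpha_j\gamma_j,\qquad
 \omega_k:=\frac{V_k-V_{k+1}}{\alpha_k}.
\]
Lemma~\ref{lem:gamma}, \eqref{eq:static}, and Proposition~\ref{prop:first} give, for large \(k\),
\begin{equation}\label{eq:V}
 0\leq V_k-N(u_k)\lesssim\eps_k,\qquad \abs{\omega_k}\lesssim\eps_k,\qquad V_k\to0.
\end{equation}

\begin{proposition}\label{prop:convex}
There are constants \(K_0,K_1>0\) such that, for all large \(k\) with \(V_{k+1}\geq K_1\eps_k\),
\begin{equation}\label{eq:convex}
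 \omega_k-\omega_{k+1}\gtrsim\alpha_kV_{k+1}(\omega_{k+1})_+^p\geq0.
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{prop:flat} and \(u_k-u_{k+1}=\alpha_km_k=O(\eps_k)\) give \(w_k=u_{k+1}+O(\eps_k)\). Every neutral circuit therefore satisfies
\begin{equation}\label{eq:neutral}
 \ip{c}{\nabla f(x_k)}=\ip{Qc}{w_k}=\ip{\hat c}{u_{k+1}}_\star+O(\eps_k).
\end{equation}
Suppose first that \(\norm{u_{k+1}}_\star\geq K\eps_k\), and take \(d\) and \(\ell\) from Lemma~\ref{lem:norm} at \(u_{k+1}\). We fix \(K\) so large that the error in \eqref{eq:neutral} is at most \(\eta\ell\). The neutral circuits then fall into two types:
\begin{enumerate}[label=(\alph*)]
 \item \(\ip{\hat c}{d}_\star=0\) and \(\abs{\ip{c}{\nabla f(x_k)}}\leq\chi\ell/4\);
 \item \(\abs{\ip{\hat c}{d}_\star}\geq\delta\), \(\abs{\ip{c}{\nabla f(x_k)}}\geq\ell/2\), and these two inner products have the same sign.
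\end{enumerate}
Let \(T_k'\) be the sum of \(t_{k,c}\), and \(S_k'\) the maximum of \(s_{k,c}\), over the neutral circuits of type (b). Set
\[
 \nu:=\ip{m_k}{d}_\star+K_0\gamma_k,\qquad \nu':=\ip{m_{k+1}}{d}_\star+K_0\gamma_{k+1}.
\]

By \eqref{eq:active}, an active circuit of type (b) has \(\ip{\hat c}{d}_\star\geq\delta\). Since \(\norm d_\star\leq\sqrt2\), \eqref{eq:m} gives \(\ip{m_k-m_{k+1}}{d}_\star\geq\delta T_k'-O(T_k)\). By \eqref{eq:gamma}, we can fix \(K_0\), independently of \(k\), so that
\[
 \nu-\nu'\geq\delta(T_k+T_k').
\]

Next, \eqref{eq:m} and \eqref{eq:gamma} give \(\abs\nu\lesssim S_k+S_k'\). If \(S_k'>0\), apply Lemma~\ref{lem:transfer} to a circuit attaining \(S_k'\). The resulting active circuit has \(\ip{c}{\nabla f(x_k)}\geq\chi\ell/2\), so it is not a neutral circuit of type (a). Hence \(T_k+T_k'\gtrsim\alpha_k\ell(S_k')^p\). We also have \(T_k\gtrsim\alpha_kS_k^p\), and \(u_{k+1}\) is bounded. These estimates combine to give
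\begin{equation}\label{eq:nu}
 \nu-\nu'\gtrsim\alpha_k\norm{u_{k+1}}_\star\abs\nu^p.
\end{equation}

Apply the subgradient inequality for \(N\) at \(u_{k+1}\) to the two points \(u_k=u_{k+1}+\alpha_km_k\) and \(u_{k+2}=u_{k+1}-\alpha_{k+1}m_{k+1}\). It yields \(\omega_k\geq\nu\) and \(\nu'\geq\omega_{k+1}\). Since \(\nu\geq\nu'\) by \eqref{eq:nu}, we get \(\abs\nu\geq(\omega_{k+1})_+\) and
\[
 \omega_k-\omega_{k+1}\gtrsim\alpha_k\norm{u_{k+1}}_\star(\omega_{k+1})_+^p.
\]
Finally, by \eqref{eq:V}, we can choose \(K_1\) so that \(V_{k+1}\geq K_1\eps_k\) implies both \(\norm{u_{k+1}}_\star\geq K\eps_k\) and \(\norm{u_{k+1}}_\star\geq V_{k+1}/2\).
\end{proof}

\subsubsection{Summation of the inequality}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let \(j\) be a large index at which \eqref{eq:convex} holds and \(\omega_j>0\). We claim that
\begin{equation}\label{eq:first-integral}
 \omega_j^{2-p}-(\omega_{j+1})_+^{2-p}\gtrsim\alpha_jV_{j+1}\omega_j=V_{j+1}(V_j-V_{j+1}).
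\end{equation}
If \(\omega_{j+1}\geq\omega_j/2\), concavity bounds the left side below by \((2-p)\omega_j^{1-p}(\omega_j-\omega_{j+1})\), and \eqref{eq:convex} applies. Otherwise the left side is at least \((1-2^{p-2})\omega_j^{2-p}\). This suffices because \(\omega_j\leq1\) and \(\alpha_jV_{j+1}\) is bounded.

Now let \(k\) be large and \(V_k\geq K_2\eps_k\), where \(K_2\) is a large constant. Let \(l>k\) be the first index with \(V_l\leq V_k/2\). It exists because \(V_j\to0\). By \eqref{eq:V}, \(V_l\geq V_{l-1}-O(\eps_k)\geq V_k/4\) if \(K_2\) is large enough. Taking also \(K_2\geq4K_1\), we have \(V_{j+1}\geq V_k/4\geq K_1\eps_j\) for \(k\leq j<l\). Proposition~\ref{prop:convex} then gives
\[
 \omega_k\geq\omega_{k+1}\geq\dots\geq\omega_{l-1}>0.
\]
Summing \eqref{eq:first-integral} over \(k\leq j<l\) yields \(\omega_k^{2-p}\gtrsim V_k^2\). Since \(2/(2-p)=1+1/a\), this says \(V_k-V_{k+1}\gtrsim\alpha_kV_k^{1+1/a}\). By the convexity of \(t^{-1/a}\), there is \(\eta_1>0\) such that
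\[
 V_k\geq K_2\eps_k\quad\Longrightarrow\quad V_{k+1}^{-1/a}\geq V_k^{-1/a}+\eta_1\alpha_k.
\]
If instead \(V_k<K_2\eps_k\), then \eqref{eq:V} gives \(V_{k+1}^{-1/a}\geq\eta_2\tau_{k+1}\) for a constant \(\eta_2>0\), with the convention \(0^{-1/a}=\infty\). Induction gives \(V_k^{-1/a}\gtrsim\tau_k\). Hence \(\norm{u_k}\lesssim V_k\lesssim\eps_k\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Let \(p=1\). We prove two propositions for arbitrary scaled descent sequences and then specialize to mirror descent. For every \(z\in Z\) we have \(\ip{Qz}{z}=0\), and therefore
\begin{equation}\label{eq:expand}
 \ip{Qw_k}{w_k}=2\ip{m_k}{z}_\star+\ip{Q(w_k-z)}{w_k-z}.
\end{equation}

\begin{proposition}\label{prop:linear}
If \(p=1\) and \(x_\star\) is strictly complementary, then (I) holds.
\end{proposition}

\begin{proof}
The functions \(\sum_{i\in B}\abs{x_i-x_{\star,i}}\) and \(\ip{g_\star}{x-x_\star}\) are affine on \(X\). At each vertex they are both zero or both positive. Hence \(\beta_k\lesssim\gamma_k\). Also \(\gamma_k\lesssim\sigma_k^2\) by \eqref{eq:gamma}, and \(\norm{\zeta_k}\lesssim\sigma_k\) by \eqref{eq:zeta}. Taking \(z=P\Pi w_k\) in \eqref{eq:expand} and using \eqref{eq:static}, we obtain
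\[
 \Delta_k=\gamma_k+\tfrac12\ip{Qw_k}{w_k}\lesssim\gamma_k+\beta_k+\norm{\zeta_k}^2\lesssim\sigma_k^2.
\]
Thus \eqref{eq:KL} holds with \(\theta=1/2\). Lemma~\ref{lem:scalar}(i) shows that \(\Delta_k\) decays exponentially in \(\tau_k\), and \(\norm{w_k}\lesssim\sum_{j\geq k}\alpha_j\sigma_j\lesssim\Delta_k^{1/2}\).
\end{proof}

The lower bounds come from an almost conserved quantity. We start from the Bregman divergence to the limit, as Losert and Akin~\cite{losertakin} do, and subtract the squared flat drift.

\begin{proposition}\label{prop:gap}
If \(p=1\), then (II) holds, or (III) holds, or \(\norm{w_k}\lesssim\tau_k^{-2}\).
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:sharp}(ii) and its proof, \(\norm{w_k}+\norm{u_k}\lesssim\tau_k^{-1}\). Put \(v_k:=\beta_k+\tau_k^{-2}\).

\medskip
\noindent\emph{Step 1: a finer flat reduction.}
Let \(i\in B\). If \(i\) lies in the support of a neutral active circuit, then \eqref{eq:active} gives \(\abs{r_{k,i}}\lesssim\norm{w_k}\). Otherwise \(\abs{e_{k,i}}\leq T_k\). Hence
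\begin{equation}\label{eq:eB}
 \norm{(e_k)_B}\lesssim\alpha_k\beta_k/\tau_k+T_k,
 \qquad
 \abs{v_{k+1}/v_k-1}\lesssim\alpha_k/\tau_k+\tau_k^2T_k.
\end{equation}
Since \(\gamma_k\) decays exponentially, whenever \(\gamma_k>0\) we have
\[
 \tau_k^2T_k\lesssim\gamma_k^{-1/2}(\gamma_k-\gamma_{k+1})\leq2\bigl(\gamma_k^{1/2}-\gamma_{k+1}^{1/2}\bigr).
\]
If \(\gamma_k=0\), then \(T_k=0\). Thus \(\sum_k\tau_k^2T_k<\infty\). It follows that \(\log(v_{k+1}/v_k)\) is the sum of an \(O(\alpha_k/\tau_k)\) term and an absolutely summable term, so \((v_k)\) is slow. Proposition~\ref{prop:flat} and \eqref{eq:expand} with \(z=u_k\) now give
\begin{equation}\label{eq:fine}
 w_k=u_k+O(v_k),\qquad \ip{Qw_k}{w_k}=2\ip{m_k}{u_k}_\star+O(v_k^2).
\end{equation}
Using \eqref{eq:basic}, Proposition~\ref{prop:flat}, \eqref{eq:eB}, and \(T_k\lesssim\gamma_k\lesssim v_k^2\), we also get
\begin{equation}\label{eq:slope}
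 \alpha_k\sigma_k^2\lesssim\ip{\nabla f(x_k)}{e_k}
 =\gamma_k-\gamma_{k+1}+\ip{\zeta_k}{\Pi e_k}_\star+\ip{Qw_k}{e_k-\Pi e_k}\lesssim v_k^2.
\end{equation}

\medskip
\noindent\emph{Step 2: an almost conserved quantity.}
Let
\[
 \psi_i(t):=(t-x_{\star,i})h_i''(t),\qquad
 H_k:=\sum_i\int_{x_{\star,i}}^{x_{k,i}}\psi_i(t)\dd t.
\]
Each \(\psi_i\) is Lipschitz near \(x_{\star,i}\). For \(i\in B\), it equals \(1\), \(1/(1-t)\), or \(-1/t\). Splitting \(H_k\) into its terms with \(i\in B\) and \(i\notin B\), we find
\begin{equation}\label{eq:H}
 H_k=H_k'+H_k'',\qquad H_k'\asymp\beta_k,\qquad
 0\leq H_k''=\tfrac12\norm{w_k}_\star^2+O(\tau_k^{-3}).
\end{equation}
By (S1),
\[
 \alpha_kr_{k,i}w_{k,i}=h_i''(\xi_{k,i})e_{k,i}w_{k,i}
 =\psi_i(\xi_{k,i})e_{k,i}+O\bigl(h_i''(\xi_{k,i})e_{k,i}^2\bigr).
\]
The \(i\)th term of \(H_k-H_{k+1}\) is \(\psi_i(\xi_{k,i})e_{k,i}+O(e_{k,i}^2)\). Since \(\ip{r_k}{w_k}=\ip{\nabla f(x_k)}{w_k}\), summing over \(i\) gives
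\begin{equation}\label{eq:H-step}
 H_k-H_{k+1}=\alpha_k\bigl(\gamma_k+\ip{Qw_k}{w_k}\bigr)+O(\alpha_k^2\sigma_k^2).
\end{equation}
On the other hand,
\[
 \norm{u_k}_\star^2-\norm{u_{k+1}}_\star^2=2\alpha_k\ip{m_k}{u_k}_\star+O(\alpha_k\beta_k^2).
\]
Set \(G_k:=H_k-\norm{u_k}_\star^2\). By \eqref{eq:fine}, the terms \(2\alpha_k\ip{m_k}{u_k}_\star\) cancel in \(G_k-G_{k+1}\). With \eqref{eq:slope} and \(\beta_k\lesssim H_k\lesssim\abs{G_k}+\tau_k^{-2}\), this gives
\[
 \abs{G_{k+1}-G_k}\lesssim\alpha_kv_k^2\lesssim\alpha_k(G_k^2+\tau_k^{-4}).
\]

\medskip
\noindent\emph{Step 3: the alternatives.}
By Lemma~\ref{lem:scalar}(iii) with \(s=2\), either \(\abs{G_k}\gtrsim\tau_k^{-1}\) or \(\abs{G_k}\lesssim\tau_k^{-3}\). In the first case, \eqref{eq:H} and Proposition~\ref{prop:first} give
\begin{equation}\label{eq:caseII}
 H_k\asymp\beta_k\asymp\norm{w_k}\asymp\tau_k^{-1},\qquad \Delta_k\lesssim\tau_k^{-2}.
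\end{equation}
In the second case, \(\norm{m_k}\lesssim\beta_k\lesssim\norm{u_k}_\star^2+\tau_k^{-3}\), and in particular \(v_k\asymp\tau_k^{-2}\). Apply Lemma~\ref{lem:scalar}(iii) to \(z_k=\norm{u_k}_\star\) with \(s=3/2\). If \(\norm{u_k}\lesssim\tau_k^{-2}\), then \(\norm{w_k}\lesssim\tau_k^{-2}\) by \eqref{eq:fine}, and we are done. Otherwise \(\norm{u_k}\asymp\tau_k^{-1}\). Then \eqref{eq:fine} and \eqref{eq:H} give \(H_k'=\frac12\norm{u_k}_\star^2+O(\tau_k^{-3})\), so
\begin{equation}\label{eq:caseIII}
 \norm{w_k}\asymp\tau_k^{-1},\qquad H_k\asymp\beta_k\asymp\tau_k^{-2},\qquad
 \Delta_k=\gamma_k+\ip{m_k}{u_k}_\star+O(v_k^2)\lesssim\tau_k^{-3}.
\end{equation}

\medskip
\noindent\emph{Step 4: the lower bound on the objective gap.}
In \eqref{eq:caseII} and \eqref{eq:caseIII}, we have \(H_k\asymp\tau_k^{-s}\) and \(\Delta_k\lesssim\tau_k^{-s-1}\), with \(s=1\) and \(s=2\), respectively. The bracket in \eqref{eq:H-step} equals \(2\Delta_k-\gamma_k\leq2\Delta_k\). Summing and using (S3) gives \(H_k\lesssim\Delta_k+\sum_{j\geq k}\alpha_j\Delta_j\). For \(\Lambda\geq1\), split this sum according to whether \(\tau_j\leq\Lambda\tau_k\). Since \(\Delta_j\) is nonincreasing,
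\[
 \tau_k^{-s}\lesssim\Lambda\tau_k\Delta_k+(\Lambda\tau_k)^{-s},
\]
with a constant independent of \(\Lambda\). A large fixed \(\Lambda\) yields \(\Delta_k\gtrsim\tau_k^{-s-1}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The three regimes exclude one another. By Propositions~\ref{prop:md}, \ref{prop:linear}, and~\ref{prop:gap}, the classification follows once we show that \(\norm{w_k}\lesssim\tau_k^{-2}\) implies strict complementarity. Let \(x\in X\) with \(x_B\neq(x_\star)_B\), and put \(d:=x-x_\star\). Since \(\sum_k\alpha_k\norm{w_k}<\infty\), summing \eqref{eq:md} gives
\[
 \ip{\nabla\phi(x_k)}{d}=-\tau_k\ip{g_\star}{d}+O(1).
\]
For \(i\in B\) with \(d_i\neq0\), the direction \(d_i\) points into \(I_i\), so \(d_ih_i'(x_{k,i})\to-\infty\). All other terms on the left are bounded. Hence \(\ip{g_\star}{d}>0\). Examples of all three regimes are given in Section~\ref{sec:examples}.
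\end{proof}

\section{Extremal Examples and Applications}\label{sec:applications}

\subsection{Power kernels}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Write \(h\) for the common kernel, \(s_k:=x_{k,1}\), and \(y_k:=x_{k,3}-1\). The function \(\Psi(t):=h'(1+t)-h'(1-t)\) is an increasing diffeomorphism from \((-1,1)\) onto \(\R\), with \(\Psi(0)=0\). On \eqref{eq:hard}, the iteration \eqref{eq:md} becomes
\begin{equation}\label{eq:planar}
 \Psi(s_{k+1}-1)=\Psi(s_k-1)-\alpha_ky_k,\qquad
 \Psi(y_{k+1})=\Psi(y_k)-\alpha_ks_k.
\end{equation}
In particular, \(y_k\) is strictly decreasing. Fix \(s_0=1\). We choose \(y_0\in(0,1)\) by a shooting argument. Let
\[
 U_-:=\{y_0\in(0,1):y_k<0\text{ for some }k\},\qquad
 U_+:=\{y_0\in(0,1):\lim_ky_k>0\}.
\]
These sets are disjoint. The set \(U_-\) is open and contains all sufficiently small \(y_0>0\).

To treat \(U_+\), put \(\Theta(t):=1+\Psi^{-1}(-t)\), so that \(s_k=\Theta(\sum_{j<k}\alpha_jy_j)\). This function is decreasing. As \(t\to\infty\), it has order \(t^{-1/(p-1)}\) if \(p>1\), and order \(\exp(-t)\) if \(p=1\). Since \(p<2\), the series \(\sum_j\alpha_j\Theta(\delta(\tau_j-1))\) converges for every \(\delta\in(0,1)\). We claim that \(y_0\in U_+\) if and only if
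\begin{equation}\label{eq:escape}
 \Psi(y_k)>\Psi(\delta)+\sum_{j\geq k}\alpha_j\Theta\bigl(\delta(\tau_j-1)\bigr)
 \quad\text{for some }k\geq0\text{ and }\delta\in(0,1).
\end{equation}
If \(y_0\in U_+\), take \(\delta<\lim_jy_j\) and \(k\) large. Conversely, \eqref{eq:escape} gives \(y_j>\delta\) for \(j\leq k\). If \(y_j>\delta\) for all \(j\leq l\), where \(l\geq k\), then \(s_j\leq\Theta(\delta(\tau_j-1))\) for \(j\leq l\). Equations \eqref{eq:planar} and \eqref{eq:escape} then give \(y_{l+1}>\delta\), and the claim follows by induction. The criterion shows that \(U_+\) is open. With \(k=0\), it also shows that \(U_+\) contains all \(y_0\) close to \(1\).

Since \((0,1)\) is connected, some \(y_0\) lies in neither set. For this initial point, \(y_k\downarrow0\) and
\begin{equation}\label{eq:tail}
 y_k\asymp\Psi(y_k)=\sum_{j\geq k}\alpha_js_j.
\end{equation}
The sequence \(s_k\) is decreasing and \(\sum_k\alpha_ks_k<\infty\), so \(s_k\to0\). Thus \(x_\star=(0,2,1,1)\).

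If \(p>1\), then \(a<1\), and Theorem~\ref{thm:sharp}(ii) gives \(\sum_{j<k}\alpha_jy_j\lesssim\tau_k^{1-a}=\tau_k^{2(p-1)/p}\). Hence \(s_k\gtrsim\tau_k^{-2/p}=\tau_k^{-1-a}\), and \eqref{eq:tail} yields \(y_k\gtrsim\tau_k^{-a}\).

If \(p=1\), we use the classification in Theorem~\ref{thm:three}. Regime (I) is excluded because \(g_\star=0\) and \(B=\{1\}\). Regime (II) is excluded because \(\sum_k\alpha_ks_k<\infty\). So (III) holds, which gives \(s_k\asymp\tau_k^{-2}\) and \(y_k\asymp\tau_k^{-1}\).
\end{proof}

\subsection{Shannon and Fermi--Dirac entropies}\label{sec:examples}

The preceding trajectory realizes regime (III). For the other two regimes, use the Shannon entropy on \(\{x\geq0:x_1+x_2=2\}\), with any interior initial point. If \(f(x)=x_1\), then \(\Psi(x_{k,1}-1)=-\tau_k+O(1)\), which is regime (I). If \(f(x)=x_1^2\), then
\[
 \Psi(x_{k+1,1}-1)=\Psi(x_{k,1}-1)-2\alpha_kx_{k,1}.
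\]
It follows that \(x_{k,1}\downarrow0\) and \(\sum_k\alpha_kx_{k,1}=\infty\), which leaves only regime (II). This completes the proof of Theorem~\ref{thm:three}.

The restriction to quadratic objectives matters. Take the Fermi--Dirac entropy on \([0,1]\) and \(f(x)=(x-\frac12)^j\) with an integer \(j\geq3\), and start slightly above \(\frac12\). Then \(w_k\downarrow0\) and \(w_k-w_{k+1}\asymp\alpha_kw_k^{j-1}\), so \(w_k\asymp\tau_k^{-1/(j-2)}\). This is exactly \eqref{eq:dt-rate} with the KL exponent \(\theta=1-1/j\).

\subsection{The replicator iteration}

Let \(W\) be symmetric with positive entries, and let \(x_0\) lie in the relative interior of the unit simplex. The replicator iteration, which is the classical model of selection at one locus, is
\[
 x_{k+1,i}=\frac{x_{k,i}(Wx_k)_i}{\ip{Wx_k}{x_k}}.
\]

\begin{corollary}\label{cor:replicator}
The replicator iterates converge and fall into exactly one of the regimes (I)--(III), with \(f(x)=-\frac12\ip{Wx}{x}\) and \(\tau_k\) replaced by \(k\). Regime (I) holds if and only if the limit is strictly complementary. In particular, \(\norm{x_k-x_\star}=O(1/k)\).
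\end{corollary}

\begin{proof}
Use the Shannon entropy, and set
\[
 \bar W_k:=\ip{Wx_k}{x_k},\qquad \alpha_k:=1/\bar W_k,\qquad
 r_{k,i}:=\bar W_k-(Wx_k)_i,\qquad \varrho_{k,i}:=(Wx_k)_i/\bar W_k.
\]
Both \(\alpha_k\) and \(\varrho_{k,i}=x_{k+1,i}/x_{k,i}\) stay between positive constants. This gives \(\tau_k\asymp k\) and (S2). Condition (S1) holds with \(\xi_{k,i}=x_{k,i}\). For (S3), we use the familiar Jensen argument with the probability weights \(\pi_{ij}:=W_{ij}x_{k,i}x_{k,j}/\bar W_k\), whose marginals are \(x_{k+1}\):
\[
 \log\frac{\bar W_{k+1}}{\bar W_k}=\log\sum_{i,j}\pi_{ij}\varrho_{k,i}\varrho_{k,j}
 \geq2\sum_ix_{k+1,i}\log\varrho_{k,i}
 \geq\sum_i\frac{e_{k,i}^2}{\max\{x_{k,i},x_{k+1,i}\}}.
\]
The last inequality is Taylor's theorem for the entropy. The right side is at least a constant multiple of \(\alpha_k\sigma_k^2\), and the left side is at most \((\bar W_{k+1}-\bar W_k)/\bar W_k\). This proves (S3).

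By Proposition~\ref{prop:first}, \(x_k\) converges. Hence \(\varrho_{k,i}=\varrho_i+O(\norm{w_k})\) for some \(\varrho_i\), and \(\varrho_i\leq1\) because \(x_{k,i}\) is bounded. The inequality \(2\abs{d_id_j}\leq d_i^2x_{k,j}/x_{k,i}+d_j^2x_{k,i}/x_{k,j}\) gives
\[
 -\alpha_k\ip{Wd}{d}\leq\sum_i\varrho_{k,i}\frac{d_i^2}{x_{k,i}},
\]
which proves (S4).

Propositions~\ref{prop:linear} and~\ref{prop:gap} now apply. Suppose \(\norm{w_k}\lesssim k^{-2}\) and \(i\in B\). Then \(\prod_k\varrho_{k,i}=0\) forces \(\varrho_i<1\), while \(\varrho_j=1\) for \(j\notin B\). This is strict complementarity, and the classification follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For quadratic programs on polytopes, kernels of order \(p\in[1,2)\), and admissible stepsizes, the worst-case asymptotic exponent of the mirror descent error is \((2-p)/p\). This is twice the exponent that the KL approach provides for the class. For the entropies, every trajectory whose limit is not strictly complementary attains the worst case. For \(p>1\), our lower bound uses a specially chosen initial point, and we have not classified the rates of individual trajectories. That classification remains open, as do explicit bounds on the constants for structured polytopes such as the transportation polytope.

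\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

All indices below are large.

\medskip
\noindent\emph{(i)} If \(z_k\) reaches zero, it stays there. Otherwise, for \(s>0\), convexity gives \(z_{k+1}^{-s}-z_k^{-s}\geq sz_k^{-1-s}(z_k-z_{k+1})\gtrsim\alpha_k\), and we sum. For \(s=0\), we have \(z_{k+1}\leq\exp(-\eta\alpha_k)z_k\) for some \(\eta>0\).

\medskip
\noindent\emph{(ii)} We may assume \(v_{k+1}/v_k=1+o(\alpha_k)\). Put \(\hat z_k:=\abs{z_k}/v_k\).

If \(\lambda>0\), then \(\abs{1-\lambda\alpha_k}\leq1-2\eta\alpha_k\) for some \(\eta>0\). Hence \(\hat z_{k+1}\leq(1-\eta\alpha_k)\hat z_k+K\alpha_k\leq\max\{\hat z_k,K/\eta\}\) for some \(K\), and \(\hat z_k\) is bounded.

If \(\lambda<0\), then \(\hat z_{k+1}\geq(1+2\eta\alpha_k)\hat z_k-K\alpha_k\) for some \(\eta,K>0\). Suppose \(\hat z_k\geq K/\eta\) at one large index. Then \(\hat z_{j+1}\geq(1+\eta\alpha_j)\hat z_j\) for all \(j\geq k\). The sequence \(\abs{z_j}=\hat z_jv_j\) is therefore positive and eventually increasing, which contradicts \(z_j\to0\).

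\medskip
\noindent\emph{(iii)} Let \(K\) be the constant in the hypothesis. If \(\abs{z_k}<\tau_k^{-s}\) for all large \(k\), summing the increments gives \(\abs{z_k}\lesssim\tau_k^{1-2s}\). Otherwise choose \(k\) with \(\abs{z_k}\geq\tau_k^{-s}\), so large that \(s\tau_k^{s-1}\geq4K\) and \(4K\bar\alpha\abs{z_j}\leq1\) for all \(j\geq k\). Then \(\abs{z_{k+1}}\geq\abs{z_k}(1-2K\alpha_k\abs{z_k})\), and hence
\[
 \frac1{\abs{z_{k+1}}}\leq\frac1{\abs{z_k}}+4K\alpha_k\leq\tau_k^s+s\tau_k^{s-1}\alpha_k\leq\tau_{k+1}^s.
\]
By induction, these inequalities hold at every later index. Summing the first one gives \(1/\abs{z_j}\lesssim\tau_j\). \qed

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}

We first show that \(\Delta_k^{(2+p)/4}\lesssim\sigma_k\), by an error-bound argument of the kind used in~\cite{luotseng,tbs}. Put \(t:=\sigma_k^{2/(2+p)}\). We must prove \(\Delta_k\lesssim t^2\). Since \(\Delta_k\) is bounded, we may assume \(t\leq t_0\) for a small constant \(t_0<1/2\).

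Let \(J:=\{i:\delta_i(x_{k,i})\leq t\}\). For \(i\in J\), let \(o_i\) be the endpoint of \(I_i\) nearest to \(x_{k,i}\). The inequality \(\mu_i(x_{k,i})r_{k,i}^2\leq t^{2+p}\) gives
\begin{equation}\label{eq:split}
 \abs{r_{k,i}}\lesssim t\quad(i\notin J),\qquad
 \abs{r_{k,i}}\,\delta_i(x_{k,i})\lesssim t^{1+p/2}\delta_i(x_{k,i})^{1-p/2}\leq t^2\quad(i\in J).
\end{equation}
Consider the following linear system in \((\bar x,\bar\lambda)\):
\[
 A\bar x=b,\qquad \bar x_i=o_i\quad(i\in J),\qquad
 [\nabla f(\bar x)+A^\tr\bar\lambda]_i=0\quad(i\notin J).
\]
The point \(x_k\), with the multiplier that defines \(r_k\), has residual \(O(t)\). Only finitely many such systems can arise, and the residual of an inconsistent linear system is bounded away from zero. For small \(t_0\), the system is therefore consistent and has a solution with \(\norm{\bar x-x_k}\lesssim t\). By \eqref{eq:split},
\[
 \abs{f(\bar x)-f(x_k)}\leq\abs{\ip{r_k}{\bar x-x_k}}+O(t^2)\lesssim t^2.
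\]
The solutions \(\bar x\) of one system are the critical points of a quadratic on an affine space, so they share one objective value. Thus \(f(\bar x)\) belongs to a fixed finite set. For small \(t_0\) and large \(k\), this forces \(f(\bar x)=\lim_jf(x_j)\), and hence \(\Delta_k\lesssim t^2\).

Now \eqref{eq:KL} with \(\theta=(2+p)/4\) and Lemma~\ref{lem:scalar}(i) give
\[
 \Delta_k\lesssim\tau_k^{-2/p},\qquad
 \sum_{j\geq k}\alpha_j\sigma_j\lesssim\Delta_k^{(2-p)/4}\lesssim\eps_k^{1/2}.
\]
By \eqref{eq:basic}, \(x_k\) converges and \(\norm{w_k}\lesssim\eps_k^{1/2}\). Conditions (S1) and (S2) bound the integral of \(\sqrt{h_i''}\) between \(x_{j,i}\) and \(x_{j+1,i}\) by \(O(\alpha_j\sigma_j)\). For \(i\in B\), it follows that
\[
 \abs{w_{k,i}}^{1/2}\lesssim\abs{w_{k,i}}^{1-p_i/2}
 \asymp\Bigl|\int_{x_{\star,i}}^{x_{k,i}}\sqrt{h_i''(\xi)}\dd\xi\Bigr|\lesssim\eps_k^{1/2},
\]
so \(\beta_k\lesssim\eps_k\).

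Finally, \(\sum_k\alpha_k\sigma_k<\infty\) implies \(\liminf_k\sigma_k=0\). For \(d\in F\), we have \(\abs{\ip{\nabla f(x_k)}{d}}=\abs{\ip{r_k}{d}}\lesssim\sigma_k\norm d\). Hence \(\ip{g_\star}{d}=0\). \qed

\begingroup
\footnotesize
\begin{thebibliography}{99}

\bibitem{attouchbolte}
H.~Attouch and J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
\emph{Math. Program.}, 116:5--16, 2009.

\bibitem{aimm}
W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos.
The rate of convergence of Bregman proximal methods: Local geometry vs.\ regularity vs.\ sharpness.
arXiv:2211.08043.

\bibitem{bbt}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42:330--348, 2017.

\bibitem{bomze}
I.~M. Bomze.
Regularity versus degeneracy in dynamics, games, and optimization: A unified approach to different aspects.
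\emph{SIAM Rev.}, 44:394--414, 2002.

\bibitem{hba}
I.~M. Bomze, P.~Mertikopoulos, W.~Schachinger, and M.~Staudigl.
Hessian barrier algorithms for linearly constrained optimization problems.
\emph{SIAM J. Optim.}, 29:2100--2127, 2019.

\bibitem{chenfanso}
H.~Chen, J.~Fan, and A.~M.-C. So.
A unified framework for iterate convergence of Bregman proximal methods.
arXiv:2608.05536, 2026.

\bibitem{chenso}
H.~Chen and A.~M.-C. So.
On the iterate convergence of Bregman projected gradient method.
arXiv:2608.05035, 2026.

\bibitem{craciun}
G.~Craciun.
Toric differential inclusions and a proof of the global attractor conjecture.
arXiv:1501.02860, 2015.

\bibitem{dingtoh}
K.~Ding and K.-C. Toh.
Establishing boundary KKT convergence of mirror descent through reparameterization.
arXiv preprint, August 2026.

\bibitem{losertakin}
V.~Losert and E.~Akin.
Dynamics of games and genes: Discrete versus continuous time.
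\emph{J. Math. Biol.}, 17:241--251, 1983.

\bibitem{luotseng}
Z.-Q. Luo and P.~Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem.
\emph{SIAM J. Optim.}, 2:43--54, 1992.

\bibitem{lmo}
Yu.~I. Lyubich, G.~D. Maistrovskii, and Yu.~G. Ol'khovskii.
Selection-induced convergence to equilibrium in a single-locus autosomal population.
\emph{Problems Inform. Transmission}, 16:66--75, 1980.

\bibitem{meshulam}
R.~Meshulam.
On products of contractions.
\emph{Discrete Math.}, 154:307--310, 1996.

\bibitem{mullerreg}
S.~M\"uller and G.~Regensburger.
Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis.
\emph{Front. Genet.}, 7:90, 2016.

\bibitem{pcs}
G.~Peyr\'e, M.~Cuturi, and J.~Solomon.
Gromov--Wasserstein averaging of kernel and distance matrices.
In \emph{International Conference on Machine Learning}, 2016.

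\bibitem{rockafellar}
R.~T. Rockafellar.
The elementary vectors of a subspace of \(\R^N\).
In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem{tbs}
P.~Tseng, I.~M. Bomze, and W.~Schachinger.
A first-order interior-point method for linearly constrained smooth optimization.
\emph{Math. Program.}, 127:399--424, 2011.

\end{thebibliography}
\endgroup

\end{document}
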